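# On the limits of rank-based guarantees for semidefinite liftings of the satisfiability problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semidefinite programming (SDP) relaxation of 3-SAT has a rank-$k$ guarantee if only satisfiable instances admit a feasible matrix of rank at most $k$. Anjos described three relaxations of linear size, with stated guarantees of rank 1, 2 and 3. We show that the third guarantee is false: an unsatisfiable instance with 16 variables and 20 clauses has a feasible matrix of rank 3. We then show that no linearly sized lifting of bounded degree can replace it. For instances with $m$ clauses, a bounded-degree lifting with a rank-3 guarantee needs worst-case size $\Omega(m^2/\log^2 m)$, where size counts rows and local cuts, and size $O(m^2)$ suffices. More generally, for every fixed $k$ and every sufficiently large constant degree, the optimal size is $m^{\tau(k)}$ up to a polylogarithmic factor, where $\tau(k)$ is an integer of order $\log(k+1)$. The same exponent is optimal for liftings by 0-1 monomials of unrestricted degree.

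**Key words:** Satisfiability problem, Semidefinite programming, Partial liftings, Lower bounds, Kochen–Specker theorem

## 1. Introduction

An instance of the satisfiability (SAT) problem is a conjunction of clauses, and the task is to decide whether all of them can be made true at once. We deal throughout with 3-SAT, and write $n$ for the number of variables and $m$ for the number of clauses.

Semidefinite programming (SDP) is applied to SAT by means of liftings. One chooses a list of monomials, represents a truth assignment by the rank-one matrix of their pairwise products, and drops the rank condition. Lasserre's hierarchy [13] uses all monomials up to a given degree, while a *partial* lifting uses only some of them in order to keep the SDP small. Infeasibility of the SDP proves unsatisfiability. In the other direction, a relaxation has a *rank-$k$ guarantee* if a feasible matrix of rank at most $k$ proves satisfiability. Rank conditions of this kind were obtained for max-cut by Anjos and Wolkowicz [3] and by Laurent [14].

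For 3-SAT, Anjos [1] arranged three relaxations of linear size in a sequence. The first, $R_1$, is the Gap relaxation of de Klerk, van Maaren and Warners [8], with a rank-1 guarantee. The second, $R_2$, was introduced in [1] and has a rank-2 guarantee. The third, $R_3$, comes from [2], and a rank-3 guarantee for it is stated in [1, Theorem 2], following [2, Theorem 2]. Sinjorgo and Sotirov [20] later placed these relaxations in a common family, and proved a rank-2 guarantee for one of its members.

This paper asks how far the sequence can be continued. For liftings of bounded degree, it already ends at rank 2. Our results are the following.

- The rank-3 guarantee for $R_3$ is false (Theorem 1). It remains false when all the moment equations omitted from $R_3$ are restored (Lemma 2).
- A lifting of bounded degree with a rank-3 guarantee has worst-case size $\Omega(m^2/\log^2m)$ (Theorem 7). A relaxation of degree 4 with $O(nm)$ rows and constraints does have this guarantee (Theorem 5).
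- For each fixed $k$ there is an integer $\tau(k)=\Theta(\log(k+1))$ such that the least worst-case size giving a rank-$k$ guarantee is $m^{\tau(k)}$, up to a polylogarithmic factor. This holds for every constant degree bound $d\ge3\tau(k)$, and also for liftings by 0-1 monomials of any degree (Theorem 7). We have $\tau(k)=1$ for $k\le2$ and $\tau(k)=2$ for $3\le k\le 8$.

Size here counts rows and local cuts, and moment equations are free. The upper bound comes from taking all monomials supported on $\tau(k)$ clauses. The lower bound allows the lifting to be chosen for each instance with unlimited computation. So, within these classes, no selection of monomials improves the exponent. The lower bounds weaken as longer products of $\pm1$ variables are admitted as rows, and we make no claim about liftings that use arbitrary such products.

Two existing ideas underlie the proofs. The first is the Kochen–Specker theorem [11], and our small example is extracted from the configuration of Peres [18]. Satisfying a formula by locally commuting operators is studied in [4], and forming moment matrices from operators is standard in quantum information [17]. The second idea is to hide a small formula in a large one and recover it by a random restriction. It goes back to [12, 7, 6, 5], and Lauria and Nordström [15] used it to bound the size of sums-of-squares refutations, with an exponent that is tight up to a constant factor. Their bounds, like those for general SDP formulations [16], do not address the rank of feasible matrices. Our version preserves rank and loses nothing in the exponent. Finally, a logarithmic exponent appears in a recent upper bound of Guruswami, Ren and Tang [10], who exclude rank $k$ using moment matrices of dimension $n^{O(\log k)}$ over finite fields of characteristic 2.

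The paper is organized as follows. Section 2 defines the relaxations. Section 3 constructs the counterexamples, and Section 4 proves the positive results. Section 5 constructs the instances used for the lower bounds, and Section 6 combines the upper and lower bounds. Section 7 lists some remaining questions.

## 2. Formulation and previous SDP relaxations for SAT

An instance is a formula $\Phi=C_1\wedge\dots\wedge C_m$ in variables $x_1,\dots,x_n$. Each clause has two or three literals on distinct variables, and each variable occurs in some clause. We encode TRUE as $1$ and FALSE as $-1$. The monomials $x_I=\prod_{i\in I}x_i$ form a basis of the real functions on $\{\pm1\}^n$, and $x_Ix_J=x_{I\Delta J}$.

Let $V_j$ be the set of indices of the variables in $C_j$. For $i\in V_j$, let $s_{j,i}=1$ if $x_i$ is unnegated in $C_j$, and $s_{j,i}=-1$ otherwise. Then

$$p_j:=\prod_{i\in V_j}\frac{1-s_{j,i}x_i}{2}$$

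equals 0 where $C_j$ is satisfied and 1 elsewhere. For $t\ge0$, let

$$\mathcal P_t:=\{I: I\text{ is contained in a union of at most }t\text{ of the sets }V_j\}.$$

Thus $\mathcal P_0=\{\emptyset\}$ and $|\mathcal P_t|\le(8m)^t$. In this notation, the relaxation $R_3$ of [1, 2] reads

$$
(R_3)\qquad
\begin{aligned}
&\text{find } Y\succeq0\text{ indexed by }\mathcal P_1\\
&\text{s.t. } Y_{\emptyset,\emptyset}=1,\\
&\qquad Y_{I,J}=Y_{\emptyset,I\Delta J}&&\text{for all }j\text{ and all }I,J\subseteq V_j,\\
&\qquad \sum_{I\subseteq V_j}\Big(\prod_{i\in I}(-s_{j,i})\Big)Y_{\emptyset,I}=0&&\text{for all }j.
\end{aligned}
$$

The last constraints, the *clause equations*, are the linearizations of $p_j=0$. The relaxation $R_2$ retains only the empty set and the sets of odd cardinality. Its constraints follow from those of $R_3$, so the corresponding principal submatrix of a feasible matrix for $R_3$ is feasible for $R_2$.

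For the lower bounds we need a general notion of lifting. Let $\mathcal F$ be a finite set of functions on $\{\pm1\}^n$, called *rows*, that contains the constant 1. Put $\mathcal M(\mathcal F):=\operatorname{span}\{ff':f,f'\in\mathcal F\}$. Let $\mathcal G\subseteq\mathcal M(\mathcal F)$ be a finite set of *cuts*, that is, functions that are nonnegative on all satisfying assignments. The associated lifting is

$$
(R(\mathcal F,\mathcal G))\qquad
\begin{aligned}
&\text{find } Y=\big(L(ff')\big)_{f,f'\in\mathcal F}\succeq0,\text{ with }L:\mathcal M(\mathcal F)\to\mathbb R\text{ linear}\\
&\text{s.t. } L(1)=1,\\
&\qquad L(g)=0\quad\text{for all }j\text{ and all }g\in\mathcal M(\mathcal F)\text{ vanishing wherever }C_j\text{ holds},\\
&\qquad L(g)\ge0\quad\text{for all }g\in\mathcal G.
\end{aligned}
$$

Its *size* is $|\mathcal F|+|\mathcal G|$. It has a *rank-$k$ guarantee on $\Phi$* if $\Phi$ is satisfiable or no feasible matrix has rank at most $k$. We write $R(\mathcal F)$ when there are no cuts, and we identify a set $I$ with the row $x_I$. For rows of this form, the existence of $L$ amounts to the *moment equations*

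$$Y_{I,J}=Y_{K,M}\quad\text{whenever } I\Delta J=K\Delta M.\tag{1}$$

A cut is *$d$-local* if there is a set $S$ of at most $d$ variables such that the cut depends only on $S$, and is nonnegative at every assignment satisfying the clauses whose variables all lie in $S$. Triangle inequalities are examples. A *term* is the 0-1 indicator of a conjunction of literals, possibly empty. We consider two classes of liftings.

- A lifting has *degree at most $d$* if every row depends on at most $d$ variables and every cut is $d$-local.
- It has *degree at most $d$ up to terms* if every row is a term times a function of at most $d$ variables, and every cut is a term times a $d$-local cut. The terms may have any length.

The second class allows as rows all monomials in the 0-1 variables $(1+x_i)/2$ and their complements.

Discarding constraints only enlarges the feasible set, so our lower bounds also apply to every relaxation obtained in this way. The relaxations $R_1$, $R_2$ and $R_3$ all arise like this from liftings of degree at most 3 and size $O(m)$.

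## 3. Construction of unsatisfiable instances with feasible matrices of rank three

We start with a geometric way of producing feasible matrices for $R_3$. Given unit vectors $v_0,v_1,\dots,v_n$, write $v_\ell=v_i$ for the literal $\ell=x_i$, and $v_\ell=-v_i$ for $\ell=\bar x_i$.

**Lemma 1.** *Suppose that no two clauses have two variables in common, and that unit vectors $v_0,\dots,v_n\in\mathbb R^r$ satisfy*

1. *$v_0+v_{\ell_1}+v_{\ell_2}+v_{\ell_3}=0$ for every clause $\ell_1\vee\ell_2\vee\ell_3$;*
2. *$\langle v_0-v_{\ell_1},v_0-v_{\ell_2}\rangle=0$ for every clause $\ell_1\vee\ell_2$.*

*Then there are vectors $v_I\in\mathbb R^r$, $I\in\mathcal P_1$, with $v_\emptyset=v_0$ and $v_{\{i\}}=v_i$, whose Gram matrix is feasible for $R_3$.*

*Proof.* Put $u_\ell=(v_0+v_\ell)/2$. Then $u_\ell$ and $u_{\bar\ell}$ are orthogonal and sum to $v_0$. For each clause we attach vectors $u_a$ to three of its satisfying assignments $a$.

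For a clause of length three, attach $u_{\ell_k}$ to the assignment in which only $\ell_k$ is TRUE. By condition 1 these vectors sum to $v_0$. Hence each is orthogonal to the sum of the other two, and these three equations force all three pairwise inner products to vanish.

For a clause of length two, attach $u_{\bar\ell_k}$ to the assignment in which only $\ell_k$ is FALSE. These two vectors are orthogonal by condition 2. To the assignment in which both literals are TRUE, attach

$$v_0-u_{\bar\ell_1}-u_{\bar\ell_2}=u_{\ell_1}-u_{\bar\ell_2}=u_{\ell_2}-u_{\bar\ell_1},$$

which is orthogonal to both of them.

In either case the $u_a$ are pairwise orthogonal and sum to $v_0$, and those for which $a$ makes $\ell_k$ TRUE sum to $u_{\ell_k}$. For $I\subseteq V_j$ define $v_I=\sum_a a_Iu_a$, where $a_I=\prod_{i\in I}a_i$. This gives $v_\emptyset=v_0$ and $v_{\{i\}}=u_{x_i}-u_{\bar x_i}=v_i$. Every larger set lies in only one $V_j$, so the definition is unambiguous. For $I,J\subseteq V_j$,

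$$\langle v_I,v_J\rangle=\sum_a a_{I\Delta J}\|u_a\|^2=\langle v_\emptyset,v_{I\Delta J}\rangle.$$

Finally, the left-hand side of the $j$th clause equation is $2^{|V_j|}\sum_ap_j(a)\|u_a\|^2=0$. □

**Example 1.** Let $\varepsilon,\delta,\eta,\sigma$ range over $\{\pm1\}$, and write $[x=\varepsilon]$ for the literal that is TRUE when $x=\varepsilon$. The instance $\Phi_0$ has the 16 variables $x_1$, $x_2$, $A_\sigma$, $B_{\varepsilon,\delta}$, $E_{\varepsilon,\delta,\eta}$, and the 20 clauses

$$
\begin{aligned}
&[A_\sigma=\eta]\vee E_{1,\sigma,\eta}\vee E_{-1,-\sigma,\eta}&&\text{(4 clauses)},\\
&\bar E_{\varepsilon,\delta,\eta}\vee B_{\varepsilon,\delta}&&\text{(8 clauses)},\\
&\bar B_{\varepsilon,\delta}\vee[x_1=\varepsilon],\qquad \bar B_{\varepsilon,\delta}\vee[x_2=\delta]&&\text{(8 clauses)}.
\end{aligned}
$$

No two of these clauses have two variables in common.

Suppose that an assignment satisfies $\Phi_0$, and take $\sigma=-x_1x_2$ and $\eta=-A_\sigma$. By the first line, some $E_{\varepsilon,\delta,\eta}$ with $\varepsilon\delta=\sigma$ is TRUE. By the second, $B_{\varepsilon,\delta}$ is TRUE. By the third, $x_1x_2=\varepsilon\delta=\sigma$, a contradiction. So $\Phi_0$ is unsatisfiable.

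Now let $v_0=(1,0,0)$, $v_{x_1}=(0,1,0)$, $v_{x_2}=(0,0,1)$, and

$$
v_{A_\sigma}=\tfrac1{\sqrt2}(0,1,-\sigma),\qquad
v_{B_{\varepsilon,\delta}}=\tfrac13(-1,2\varepsilon,2\delta),\qquad
v_{E_{\varepsilon,\delta,\eta}}=\tfrac12(-1,\varepsilon,\delta)-\tfrac\eta2v_{A_{\varepsilon\delta}}.
$$

The vector $v_{A_{\varepsilon\delta}}$ is orthogonal to $v_0$ and to $(0,\varepsilon,\delta)$, so all of these are unit vectors. Condition 1 of Lemma 1 holds because

$$v_{E_{1,\sigma,\eta}}+v_{E_{-1,-\sigma,\eta}}=-v_0-\eta v_{A_\sigma}.$$

For the three kinds of clauses of length two, the inner products in condition 2 are

$$
\tfrac13\big\langle(1,\varepsilon,\delta)-\eta v_{A_{\varepsilon\delta}},(2,-\varepsilon,-\delta)\big\rangle,\qquad
\tfrac23\big\langle(1,\varepsilon,\delta),(1,-\varepsilon,0)\big\rangle,\qquad
\tfrac23\big\langle(1,\varepsilon,\delta),(1,0,-\delta)\big\rangle,
$$

and each of them is zero.

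Since $v_0,v_{x_1},v_{x_2}$ span $\mathbb R^3$, we have established:

**Theorem 1.** *The instance $\Phi_0$ is unsatisfiable, and each of its relaxations $R_2$ and $R_3$ has a feasible matrix of rank 3. Hence the rank-3 statement of [1, Theorem 2] is false, and the rank-2 guarantee for $R_2$ cannot be improved.*

The relaxation $R_3$ imposes (1) only inside clauses, and one might hope that the remaining equations would restore the guarantee. To rule this out we use the following classical result.

**Theorem 2.** *[11, 18] There is a finite set of lines through the origin of $\mathbb R^3$ that cannot be labelled TRUE or FALSE so that no two orthogonal lines are both TRUE, and every three mutually orthogonal lines include a TRUE one.*

Let $\Phi_{KS}$ have a clause $\bar x_i\vee\bar x_{i'}$ for every orthogonal pair of these lines, and a clause $x_i\vee x_{i'}\vee x_{i''}$ for every orthogonal triple. By Theorem 2 it is unsatisfiable.

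**Lemma 2.** *For $\Phi_{KS}$, the lifting $R(\mathcal P_1)$ has a feasible matrix of rank at most 3.*

*Proof.* Let $P_i$ be the orthogonal projection onto line $i$, and let $X_i=2P_i-\mathrm{Id}$ be the half-turn about it. The matrices $X_i$, $i\in V_j$, are commuting symmetric involutions, so they can be substituted into any function of these variables. We have $p_j(X)=0$, because $p_j(X)$ is either $P_iP_{i'}$ or $(\mathrm{Id}-P_i)(\mathrm{Id}-P_{i'})(\mathrm{Id}-P_{i''})$.

For $I\in\mathcal P_1$, the product $X_I=\prod_{i\in I}X_i$ is a symmetric rotation, and hence is the identity or a half-turn. Fix a unit vector $\psi\in\mathbb R^3$, and let $Y$ be the Gram matrix of the vectors $X_I\psi$. Then $Y_{I,J}=\psi^TX_IX_J\psi$, $Y_{\emptyset,\emptyset}=1$ and $\operatorname{rank}Y\le3$.

We first verify (1). Since $X_IX_J=X_{I\setminus J}X_{J\setminus I}$, we may assume that $I\cap J=K\cap M=\emptyset$ and $I\cup J=K\cup M$. Put

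$$H_1=X_{I\cap K},\qquad H_2=X_{I\cap M},\qquad H_3=X_{J\cap M},\qquad H_4=X_{J\cap K}.$$

Each of $H_1,H_3$ commutes with each of $H_2,H_4$. If $H_1$ and $H_3$ commute, then

$$X_IX_J=H_2H_1H_3H_4=H_2H_3H_1H_4=X_MX_K.$$

Suppose that they do not. Two half-turns commute exactly when their axes are equal or orthogonal. So the only half-turn commuting with both $H_1$ and $H_3$ is the one about the common perpendicular of their axes. Hence $H_2$ and $H_4$ commute, and

$$X_IX_J=H_1H_2H_4H_3=H_1H_4H_2H_3=X_KX_M.$$

In both cases $Y_{I,J}=Y_{K,M}$. Thus $Y$ defines a functional $L$.

Now let $g\in\mathcal M(\mathcal P_1)$ vanish wherever $C_j$ holds. Then $g=p_jq$, where $q$ does not depend on the variables of $C_j$. If $x_T$ occurs in $q$, then $x_{T\cup V_j}$ occurs in $g$. So $T\cup V_j$ is the union of two disjoint sets $I,J\in\mathcal P_1$. Write $p_j=p'p''$, where $p'$ collects the factors indexed in $I$ and $p''$ those indexed in $J$. Then

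$$L(p_jx_T)=\psi^TX_{T\cap I}\,p'(X)\,p''(X)\,X_{T\cap J}\,\psi=0.$$

Summing over the monomials of $q$ gives $L(g)=0$. □

## 4. Theoretical properties of the higher liftings

We now turn to positive results. Let $Y$ be the Gram matrix of vectors $v_I$ indexed by sets, with $Y_{\emptyset,\emptyset}=1$. For a linear combination $f=\sum_I f_Ix_I$ of rows, put $v(f)=\sum_I f_Iv_I$.

Call a set $U$ *complete* if all its subsets are rows and $Y_{I,J}=Y_{\emptyset,I\Delta J}$ for all $I,J\subseteq U$. For such a set and $a\in\{\pm1\}^U$, define

$$\chi_a=\prod_{i\in U}\frac{1+a_ix_i}{2},\qquad u_a=v(\chi_a),\qquad \mu_U(a)=\|u_a\|^2.$$

The next lemma is a standard property of moment matrices.

**Lemma 3.** *If $U$ is complete, then the $u_a$ are pairwise orthogonal, and $\mu_U$ is a probability distribution supported on at most $\operatorname{rank}Y$ points. Every function $f$ of the variables in $U$ satisfies*

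$$v(f)=\sum_af(a)u_a,\qquad \langle v_\emptyset,v(f)\rangle=\sum_af(a)\mu_U(a).\tag{2}$$

*If $V_j\subseteq U$ and the $j$th clause equation holds, then every point in the support of $\mu_U$ satisfies $C_j$.*

*Proof.* By bilinearity, $\langle v(f),v(f')\rangle=\langle v_\emptyset,v(ff')\rangle$ for functions $f,f'$ of the variables in $U$. Since $\chi_a\chi_b=0$ for $a\ne b$, the $u_a$ are orthogonal, so at most $\operatorname{rank}Y$ of them are nonzero. Since $\chi_a^2=\chi_a$, we have $\mu_U(a)=\langle v_\emptyset,u_a\rangle$. Now (2) follows from $f=\sum_af(a)\chi_a$. Taking $f=1$ and $f=p_j$ gives the remaining assertions. □

**Lemma 4.** *If $Y$ is feasible for $R_3$ and every $\mu_{V_j}$ is supported on at most two points, then the instance is satisfiable. In particular, $R_3$ has a rank-2 guarantee.*

*Proof.* We have $\langle v_\emptyset,u_a\rangle>0$ for every $j$ and every $a$ in the support of $\mu_{V_j}$. Choose a vector $z$ near $v_\emptyset$ such that all these $\langle z,u_a\rangle$ are still positive and $\langle z,v_{\{i\}}\rangle\ne0$ for all $i$. Let $x_i^*$ be the sign of $\langle z,v_{\{i\}}\rangle$. For $i\in V_j$, equation (2) gives

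$$\langle z,v_{\{i\}}\rangle=\sum_aa_i\langle z,u_a\rangle,$$

where $a$ runs over the support of $\mu_{V_j}$.

If the support is one point, then $x^*$ agrees with it on $V_j$. If it has two points, then their weights $\langle z,u_a\rangle$ differ, since otherwise the sum would vanish at a coordinate where the points differ. In this case $x^*$ agrees with the heavier point. Either way, $x^*$ satisfies $C_j$. □

For $t\ge0$, let $r_t$ be the least rank of a feasible matrix for $R(\mathcal P_t)$, taken over all unsatisfiable instances. We shall see shortly that such matrices exist for every $t$. Clearly $r_0=1$.

**Lemma 5.** *For $t\ge1$ we have $r_t\ge3r_{t-1}$.*

*Proof.* Let $Y$, with functional $L$, be feasible for $R(\mathcal P_t)$ on an unsatisfiable instance. Its submatrix indexed by $\mathcal P_1$ is feasible for $R_3$. By Lemma 4, some $\mu=\mu_{V_j}$ has at least three points in its support. For each such point $a$, consider the vectors

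$$\mu(a)^{-1/2}\,v(\chi_ax_I),\qquad I\in\mathcal P_{t-1}.$$

They are defined because every monomial of $\chi_ax_I$ is indexed in $\mathcal P_t$. Their Gram matrix comes from the functional $L_a(g)=L(\chi_ag)/\mu(a)$, and $L_a(1)=1$. If $g\in\mathcal M(\mathcal P_{t-1})$ vanishes wherever some clause holds, then so does $\chi_ag\in\mathcal M(\mathcal P_t)$, and so $L_a(g)=0$.

This Gram matrix is therefore feasible for $R(\mathcal P_{t-1})$, and the vectors span a space of dimension at least $r_{t-1}$. For distinct points $a,b$ the spaces are orthogonal, because $\chi_a\chi_b=0$. □

To bound $r_t$ from above we use the theorem of Grigoriev and Schoenebeck on inconsistent parity equations, with each equation written as four clauses.

**Theorem 3.** *[9, 19] There is $\kappa>0$ such that, for all sufficiently large $n$, some unsatisfiable 3-SAT instance on at most $n$ variables admits a linear functional $L$ with $L(1)=1$, $L(f^2)\ge0$ and $L(p_jf)=0$ for all $j$ and all multilinear $f$ of degree at most $\kappa n$.*

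Take $n=O(t)$ with $\kappa n\ge6t$. A function $g\in\mathcal M(\mathcal P_t)$ has degree at most $6t$, and if it vanishes wherever $C_j$ holds, then $g=p_jg$. So $L$ gives a feasible matrix for $R(\mathcal P_t)$, with at most $2^n$ rows. Together with Lemmas 2 and 5, this yields:

**Theorem 4.** *We have $r_1=3$, and there is an absolute constant $c_0$ such that $3^t\le r_t\le c_0^{\,t}$ for all $t\ge0$.*

In particular, $R(\mathcal P_2)$ has a rank-8 guarantee. It has $O(m^2)$ rows, but many more equations. For rank 3 we can also keep the number of equations quadratic. Let $R_3^+$ have as rows all subsets of the sets $V_j\cup\{i\}$, for $1\le j\le m$ and $1\le i\le n$. Its constraints are $Y\succeq0$, $Y_{\emptyset,\emptyset}=1$, the clause equations, and the completeness of every $V_j\cup\{i\}$.

**Theorem 5.** *The relaxation $R_3^+$ has degree at most 4, has $O(nm)$ rows and linear constraints, and has a rank-3 guarantee on every instance.*

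*Proof.* The counts are immediate. Let $Y$ be feasible with rank at most 3. By Lemmas 3 and 4, we may assume that some $\mu_{V_j}$ has exactly three points $a^1,a^2,a^3$ in its support. Let $u_1,u_2,u_3$ be their vectors.

For each $i$, the distribution on $V_j\cup\{i\}$ has marginal $\mu_{V_j}$ by (2), and its support has at most three points. So each $a^s$ has exactly one extension in that support, and by (2) this extension has the same vector $u_s$. Let $b_i^s$ be the value it gives to $x_i$. Then

$$v_\emptyset=u_1+u_2+u_3,\qquad v_{\{i\}}=b_i^1u_1+b_i^2u_2+b_i^3u_3\quad(1\le i\le n).$$

Let $\nu$ be the distribution giving weight $\|u_s\|^2$ to the assignment $b^s\in\{\pm1\}^n$. Its first and second moments are the inner products of these vectors.

For any clause $C_l$, it follows that $\mu_{V_l}$ and the marginal of $\nu$ on $V_l$ have the same moments of order at most two. If $|V_l|=2$, they coincide. If $|V_l|=3$, their difference is a multiple of the function $x_{V_l}$, which is nonzero at all eight points. Their supports together have at most six points, so again they coincide. Hence each $b^s$ satisfies every clause. □

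## 5. Construction of the hard instances

A single counterexample can be eliminated by adding a bounded number of rows. We now hide an instance inside a larger one, in so many ways that a small lifting cannot eliminate them all.

### 5.1. The formula

Let $\Phi$ have $m_0$ clauses. Its *incidence graph* is the bipartite graph with a node for each variable, a node for each clause, and an edge $e=(i,j)$ whenever $i\in V_j$. Fix $h\ge1$ and let $W=\{\pm1\}^h$. Below, $b$ ranges over $1,\dots,h$ and $w$ ranges over $W$. The instance $\Phi^{[h]}$ has two kinds of variables.

- The *control variables* are an address $\alpha_i=(\alpha_{i,b})_b$ for each variable of $\Phi$, an address $\beta_j=(\beta_{j,b})_b$ for each clause, switches $\gamma_{e,b}$ for each edge, and markers $\lambda_{j,\sigma}$ for each clause and each nonempty $\pm1$ string $\sigma$ of length at most $h$.
- The *data variables* are $z_{i,w}$ for each variable of $\Phi$, $y_{e,b,w}$ for each edge, and $q_{j,w}$ for each clause of length three.

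For $e=(i,j)$ we write $y_{e,0,w}:=z_{i,w}$. Let $w^{(b)}$ be $w$ with its $b$th coordinate negated. The clauses form four groups.

**(S)** For each $e=(i,j)$ and $b$, four clauses express $\gamma_{e,b}=\alpha_{i,b}\beta_{j,b}$.

**(T)** For each $e$, $b$ and $w$, four clauses express

$$\gamma_{e,b}=1\ \Rightarrow\ y_{e,b,w}=y_{e,b-1,w},\qquad\quad \gamma_{e,b}=-1\ \Rightarrow\ y_{e,b,w}=y_{e,b-1,w^{(b)}}.$$

**(M)** For each $j$, each $s=\pm1$ and each $\sigma$ with $1\le|\sigma|<h$, there are the clauses

$$[\beta_{j,1}=s]\Rightarrow\lambda_{j,s},\qquad\quad \lambda_{j,\sigma}\wedge[\beta_{j,|\sigma|+1}=s]\Rightarrow\lambda_{j,\sigma s}.$$

**(C)** For each $j$ and $w$, let $\ell_1,\ell_2$ and possibly $\ell_3$ be the literals of $C_j$, with each $x_i$ replaced by $y_{(i,j),h,w}$. According to the length of $C_j$, we include

$$\bar\lambda_{j,w}\vee\ell_1\vee\ell_2\qquad\text{or}\qquad(\bar\lambda_{j,w}\vee\ell_1\vee q_{j,w})\wedge(\bar q_{j,w}\vee\ell_2\vee\ell_3).$$

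**Lemma 6.** *The 3-SAT instance $\Phi^{[h]}$ has at most $22m_0h2^h$ clauses. If $\Phi$ is unsatisfiable, then so is $\Phi^{[h]}$.*

*Proof.* There are at most $3m_0$ edges, and each contributes $4h+4h2^h\le6h2^h$ clauses to (S) and (T). Each clause of $\Phi$ contributes at most $4\cdot2^h$ clauses to (M) and (C). This proves the bound.

Consider an assignment satisfying (S) and (T). For $e=(i,j)$ and $0\le b\le h$, put

$$w_{e,b}=(\beta_{j,1},\dots,\beta_{j,b},\alpha_{i,b+1},\dots,\alpha_{i,h}).$$

By (T), the array $(y_{e,b,w})_w$ arises from $(y_{e,b-1,w})_w$ by the permutation of $W$ that multiplies coordinate $b$ by $\gamma_{e,b}$. By (S), this permutation sends $w_{e,b-1}$ to $w_{e,b}$. Hence

$$y_{e,b,w_{e,b}}=z_{i,\alpha_i}\ \text{ for all }b,\qquad\text{and in particular}\qquad y_{e,h,\beta_j}=z_{i,\alpha_i}.\tag{3}$$

If (M) also holds, then $\lambda_{j,\beta_j}$ is TRUE. The clauses (C) with $w=\beta_j$ then show that $x_i:=z_{i,\alpha_i}$ satisfies $\Phi$. □

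### 5.2. A random substitution

Choose all the addresses, and further bits $\xi_{i,w}\in\{\pm1\}$, uniformly and independently. These choices determine a map $\pi$ from assignments $x$ for $\Phi$ to assignments for $\Phi^{[h]}$, as follows.

1. The addresses take their chosen values, and the switches are determined by (S). The marker $\lambda_{j,\sigma}$ is TRUE exactly when $\sigma$ is a prefix of $\beta_j$.
2. We set $z_{i,\alpha_i}=x_i$, and $z_{i,w}=\xi_{i,w}$ for $w\ne\alpha_i$. The variables $y_{e,b,w}$ are determined by (T).
3. In the notation of (C), $q_{j,w}$ takes the value of $\bar\ell_1$ if $w=\beta_j$, and that of $\ell_2\vee\ell_3$ otherwise.

Call the variables $z_{i,\alpha_i}$, $y_{e,b,w_{e,b}}$ and $q_{j,\beta_j}$ *live*. By (3), each live variable has the form $\pm x_i$ in $\pi(x)$. Since each array $(y_{e,b,w})_w$ is a permutation of an array $(z_{i,w})_w$, no other variable depends on $x$.

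The assignment $\pi(x)$ always satisfies (S), (T), (M), and the clauses (C) with $w\ne\beta_j$. For $w=\beta_j$, one clause of (C) becomes $C_j$, and the other, if present, becomes a tautology. Thus:

$$\text{Under }\pi,\text{ each clause of }\Phi^{[h]}\text{ is always TRUE or is equivalent to a clause of }\Phi.\tag{4}$$

Fix $t\ge1$. In the rest of this section, $\mathcal P_{t-1}$ refers to $\Phi$. Call a set $S$ of variables of $\Phi^{[h]}$ *good* if there is $U\in\mathcal P_{t-1}$ such that the values of $\pi(x)$ on $S$ depend only on $(x_i)_{i\in U}$.

**Lemma 7.** *A fixed set $S$ fails to be good with probability at most $|S|^t2^{-ht}$.*

*Proof.* Attach each data variable to an edge of the incidence graph. Attach $y_{e,b,w}$ with $b\ge1$ to $e$, attach $z_{i,w}$ to any fixed edge at $i$, and attach $q_{j,w}$ to the edge of the first literal of $C_j$. A variable attached to $(i,j)$ is live with probability $2^{-h}$, and this event depends only on $\alpha_i$ and $\beta_j$. When it is live, its value is $\pm x_i$.

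These events are independent for variables attached to pairwise disjoint edges. So, except with probability at most $|S|^t2^{-ht}$, the edges attached to the live variables of $S$ contain no matching of size $t$.

In that case, König's theorem gives at most $t-1$ nodes that cover these edges. Replace each variable node in the cover by a clause containing that variable. We obtain at most $t-1$ clauses, which together contain every $x_i$ on which the values on $S$ depend. □

The next lemma is needed only for liftings with long terms. Put $D:=25m_0th^2$.

**Lemma 8.** *If a fixed term $\theta$ involves at least $D$ data variables, then $\theta\circ\pi$ is identically zero, except with probability at most $2^{-ht}$.*

*Proof.* Condition on the addresses. At most $3m_0+3m_0h+m_0\le7m_0h$ variables are live. Every other data variable is one of the bits $\xi$, or a disjunction of literals on two distinct bits. It therefore takes each truth value with probability at least $1/4$. Each bit affects at most $1+m_0(h+1)\le3m_0h$ data variables.

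The term involves at least $18m_0th^2$ data variables that are not live. Select among them greedily, at each step discarding all variables that share a bit with the one selected. A step removes at most $6m_0h$ variables, so we obtain $3th$ independent ones. The probability that none of them falsifies its literal in $\theta$ is at most $(3/4)^{3th}\le2^{-ht}$. □

### 5.3. Transferring a feasible matrix

**Theorem 6.** *Let $d,t\ge1$, and suppose that the lifting $R(\mathcal P_{t-1})$ of $\Phi$ has a feasible matrix of rank at most $k$. Then a lifting of $\Phi^{[h]}$ of size $N$ has a feasible matrix of rank at most $k$ in each of the following cases:*

1. *it has degree at most $d$, and $N<(2^h/d)^t$;*
2. *it has degree at most $d$ up to terms, and $N<\big(2^h/(d+D)\big)^t$.*

*Proof.* Let the lifting be $R(\mathcal F,\mathcal G)$. Write each row and each cut as $\theta\varphi$, where $\theta$ is a term and $\varphi$ depends on a set $S$ of at most $d$ variables. For a cut, take $S$ as in the definition of $d$-locality. In case 1, take $\theta=1$. Let $S'$ consist of $S$ and the data variables of $\theta$.

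Say that the row or cut is *settled* if $\theta\circ\pi\equiv0$ or $S'$ is good. In case 1, Lemma 7 shows that it is unsettled with probability at most $d^t2^{-ht}$. In case 2 the probability is at most $(d+D)^t2^{-ht}$: use Lemma 8 if $\theta$ has at least $D$ data variables, and Lemma 7 otherwise. By the union bound, we can fix $\pi$ so that all rows and cuts are settled.

Let $Y$ be the given feasible matrix for $\Phi$, with functional $L$ and Gram vectors $v_I\in\mathbb R^k$. The control variables are constant under $\pi$. So for each $f\in\mathcal F$, the function $f\circ\pi$ depends only on the variables in some member of $\mathcal P_{t-1}$. We may therefore define

$$L'(g):=L(g\circ\pi),\qquad g\in\mathcal M(\mathcal F).$$

Then $L'(1)=1$, and $\big(L'(ff')\big)_{f,f'\in\mathcal F}$ is the Gram matrix of the vectors $v(f\circ\pi)\in\mathbb R^k$. It is thus positive semidefinite and has rank at most $k$.

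Suppose that $g\in\mathcal M(\mathcal F)$ vanishes wherever some clause of $\Phi^{[h]}$ holds. By (4), the function $g\circ\pi\in\mathcal M(\mathcal P_{t-1})$ vanishes identically, or vanishes wherever some clause of $\Phi$ holds. Hence $L'(g)=0$.

Finally, let $g=\theta\varphi$ be a cut. If $\theta\circ\pi\equiv0$, then $L'(g)=0$. Otherwise $S'$ is good, with some witness $U\in\mathcal P_{t-1}$. The set $U$ is complete for $Y$, so by (2), $L'(g)$ is the expectation of $g\circ\pi$ under $\mu_U$.

Take a point in the support of $\mu_U$ and extend it arbitrarily to an assignment $x$. By (4), a clause whose variables lie in $S$ is always TRUE under $\pi$, or is equivalent to some $C_j$. In the latter case $C_j$ depends only on the variables in $U$. Then $V_j\subseteq U$, and $x$ satisfies $C_j$ by Lemma 3. So $\pi(x)$ satisfies every clause whose variables lie in $S$, and $\varphi(\pi(x))\ge0$. It follows that $L'(g)\ge0$. □

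## 6. The optimal size for each rank guarantee

For $k\ge1$, let $\tau(k)$ be the least $t$ with $r_t>k$. Then $\tau(k)\ge1$ and $r_{\tau(k)-1}\le k<r_{\tau(k)}$. Theorem 4 gives

$$\tau(1)=\tau(2)=1,\qquad\tau(3)=\dots=\tau(8)=2,\qquad \log_{c_0}k<\tau(k)\le1+\log_3k.$$

Fix $k$ and put $t=\tau(k)$. By definition, $R(\mathcal P_t)$ has a rank-$k$ guarantee on every instance. The terms $\prod_{i\in I}(1+x_i)/2$, $I\in\mathcal P_t$, form another basis for the span of its rows. A change of basis preserves feasibility and rank, so this lifting can equally be written with 0-1 monomials.

On the other hand, some unsatisfiable instance $\Phi$ has a feasible matrix of rank at most $k$ for $R(\mathcal P_{t-1})$. For $3\le k\le8$ we can take $\Phi=\Phi_{KS}$. Fix such an instance, so that its number of clauses $m_0$ depends only on $k$. For large $m$, let $h$ be the largest integer with $22m_0h2^h\le m$. Then

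$$h\le\log_2m\qquad\text{and}\qquad 2^h>\frac{m}{44m_0(h+1)}\ge\frac{m}{88m_0\log_2m}.$$

Applying Lemma 6 and Theorem 6 to $\Phi^{[h]}$, we arrive at the main result.

**Theorem 7.** *Fix $k\ge1$ and let $t=\tau(k)$. For every instance with $m$ clauses, $R(\mathcal P_t)$ has degree at most $3t$, size at most $(8m)^t$, and a rank-$k$ guarantee.*

*Conversely, there is $c>0$, depending only on $k$, with the following property. For every sufficiently large $m$ there is an unsatisfiable 3-SAT instance with at most $m$ clauses such that, for every $d\ge1$, a lifting with a rank-$k$ guarantee on this instance has size at least*

- *$c\left(\dfrac{m}{d\log m}\right)^{t}$, if it has degree at most $d$;*
- *$c\left(\dfrac{m}{(d+\log^2m)\log m}\right)^{t}$, if it has degree at most $d$ up to terms.*

In particular, a lifting of size $O(m)$ with a rank-3 guarantee must have degree $\Omega(\sqrt m/\log m)$ in the worst case. A lifting by 0-1 monomials of any degree, with $O(1)$-local cuts, needs worst-case size $\Omega(m^2/\log^6m)$ for the same guarantee. Table 1 collects the bounds for constant degree.

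**Table 1.** Worst-case size of bounded-degree liftings of 3-SAT with a rank-$k$ guarantee

| Rank $k$ | Lower bound | Upper bound | Upper bound attained by |
|---|---|---|---|
| $1,\ 2$ | $\Omega(m/\log m)$ | $O(m)$ | $R_2$ [1] |
| $3$ | $\Omega(m^2/\log^2m)$ | $O(m^2)$ | $R_3^+$ |
| $4,\dots,8$ | $\Omega(m^2/\log^2m)$ | $O(m^2)$ | $R(\mathcal P_2)$ |
| $r_{t-1}\le k<r_t$, $t$ fixed | $\Omega(m^t/\log^tm)$ | $O(m^t)$ | $R(\mathcal P_t)$ |

## 7. Future research directions

We have shown that, among liftings of bounded degree, the rank-2 guarantee of $R_2$ is the best that linear size allows. The optimal exponent then rises by one at each of the ranks $r_1=3,r_2,r_3,\dots$ Only the first of these is determined here. It would be interesting to find $r_2$, which is at least 9, and the exponential growth rate of the sequence.

Two gaps remain in the size estimates. The upper and lower bounds in Theorem 7 differ by a polylogarithmic factor. Also, for $k\ge4$ our upper bound counts only rows, and we have not determined the optimal size when equations are counted too.

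Finally, our results concern the existence of feasible matrices of low rank. They show that rank 3 in $R_3$ is not a certificate of satisfiability, so an enumerative algorithm should check any assignment it extracts from such a matrix. They do not show that a particular solver will return a misleading matrix, and it remains to be seen how often this happens in computation.
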